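# The Price of All-$k$ Consistency under Label Noise: Optimal Losses, Symmetry and Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much label noise a single loss function can withstand when its minimizer must have nearly optimal top-$k$ error for every $k$. For $K$ classes, noise rate $\eta$ and arbitrary well-specified model classes, we answer this up to absolute constants. (1) The smallest excess error that a loss can guarantee is $\min\{1,(\eta\log(1+\sqrt{\eta K}))^{2/3}\}$. This is $\eta K^{1/3}$ under light noise, and every loss breaks down at noise rate $1/\log K$. (2) The optimum is attained by a smooth convex label-distributionally robust loss, whose top-$k$ regret bound has exponent $2/3$ instead of the usual $1/2$. (3) For symmetric losses the answer is the same expression with $K^3$ in place of $K$. If only the average noise rate over instances is bounded, a symmetric loss is optimal among all losses. The exponent comes from the length of chains in the majorization order.

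## 1. Introduction

A classifier with many classes is usually trained once and then judged by its top-$k$ error for several values of $k$. Zhu, Ying and Yang (2023) call a loss *All-$k$ consistent* if minimizing it yields the Bayes top-$k$ error for every $k$. They studied this property for their label-distributionally robust (LDR) losses, a family that contains the cross-entropy (CE) loss. They also argued that it conflicts with robustness. A loss is *symmetric* if its sum over the labels is constant, which is the standard sufficient condition for tolerating uniform label noise (Ghosh et al., 2017). Their Theorem 3 asserts that no non-negative symmetric loss is both top-1 and top-2 consistent when $K\ge3$.

That statement is false in this generality. The rank of the observed label is non-negative and symmetric. It is also All-$k$ consistent, because it equals one plus the sum of all the top-$k$ errors. (Their proof assumes that the vector of losses can reach a vertex of the simplex containing it.)

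There is nevertheless a quantitative conflict. For one fixed $k$, minimizing the top-$k$ error itself loses at most $2\eta$ under noise of rate $\eta$. This leads to our question: *How much must be lost when one loss has to serve all $k$, and does symmetry help or hurt?*

Our contributions are as follows.

- We construct an LDR loss and a symmetric loss whose top-$k$ regret is at most $(4\cdot\text{surrogate regret})^{2/3}$ for all $k$ and $K$. We also determine the best regret bound of this kind that a bounded loss can have.
- We determine the optimal robustness over all losses, convex or not, for every $\eta$ and $K$. As $K\to\infty$, vanishing excess error can be guaranteed if and only if $\eta\log K\to0$.
- We determine the price of symmetry. It is a factor $K^{2/3}$ under very light noise and a constant under heavy noise. It disappears if only the average noise rate is bounded.

**Table 1.** Worst-case excess top-$k$ error (Definition 2) for $K\ge3$, capped at 1. The first five rows are proved in Appendix F.

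| Loss | Symmetric | Excess error |
|---|---|---|
| CE | No | $\gtrsim1$ |
| Mean absolute error (MAE) | Yes | $\gtrsim1$ |
| Mean square error (MSE) | No | $\gtrsim\eta\sqrt K$ |
| LDR-KL with $\lambda=\infty$ on a Euclidean ball | Yes | $\gtrsim\sqrt{\eta K}$ |
| Any weighted average of top-$k$ errors | Yes | $\gtrsim\min\{\sqrt\eta,\eta K\}$ |
| $\psi^{\rm sym}_n$ (this work, optimal among symmetric losses) | Yes | $\asymp(\eta\log(1+\sqrt{\eta K^3}))^{2/3}$ |
| $\psi_\beta$ (this work, optimal among all losses) | No | $\asymp(\eta\log(1+\sqrt{\eta K}))^{2/3}$ |

## 2. Related Work

**Top-$k$ regret bounds.** Top-$k$ consistency was studied by Lapin et al. (2016) and Yang and Koyejo (2020). Mao et al. (2024) bound the top-$k$ regret of CE by about $k\sqrt{2\cdot\text{regret}}$. Pinsker's inequality removes the factor $k$ but keeps the square root, which is a general barrier for bounds that pass through probability estimation (Bao and Takatsu, 2024). Consistent polyhedral losses have linear bounds (Frongillo and Waggoner, 2021), and one exists for each fixed $k$ (Finocchiaro et al., 2022). By our Theorem 2, a linear bound for all $k$ costs a factor of order $K$ when the loss takes values in $[0,1]$.

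**Closest constructions.** LDR losses on the simplex with zero margin are Fenchel–Young losses up to a constant (Blondel et al., 2020). Cao et al. (2025) add the negative Bayes risk of a discrete target to a strongly convex regularizer, and obtain smooth losses with linear regret bounds for that target. Our regularizer has this form, with rank weights that extend the harmonic weights of Usunier et al. (2009). What we add is the interaction between the two summands, which gives the exponent $2/3$, together with matching lower bounds. The lower bounds use a real-valued analogue of a result of Greene and Kleitman (1986): the longest majorization chain of partitions of $n$ has length of order $n^{3/2}$.

**Robust losses.** The linear symmetric loss goes back to van Rooyen et al. (2015); see Lemire Paquin et al. (2026) for recent multi-class work. Zhu et al. (2023) proved it All-$k$ consistent on a Euclidean ball. Combining a symmetric loss with a CE-like loss is common (Zhang and Sabuncu, 2018; Wang et al., 2019; Ma et al., 2020), and is usually motivated by ease of training. We know of no earlier optimality result, over all losses, for top-$k$ errors under noise.

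## 3. Optimal Losses for All-$k$ Classification

**Notations.** Let $K\ge2$. Let $\Delta_K$ be the probability simplex, $\Delta_K^\circ$ the set of its vectors with positive entries, $e_i$ its vertices, and $u$ the uniform distribution. A loss is a map $\psi:\mathcal C\times[K]\to\mathbb R$ with $\mathcal C\subseteq\mathbb R^K$. Write
$$L_\psi(f,q)=\sum_yq_y\psi(f,y),\qquad H(q)=\inf_{f\in\mathcal C}L_\psi(f,q),\qquad \mathrm{Reg}_\psi(f,q)=L_\psi(f,q)-H(q).$$
We call $f$ *optimal for $q$* if its regret is zero. We only consider losses for which every $q\in\Delta_K^\circ$ has an optimal $f$. For MAE and MSE we take $\mathcal C=\Delta_K$.

Let $S_k(q)$ be the sum of the $k$ largest entries of $q$. Let $T_k(f)$ be the set of indices of the $k$ largest entries of $f$, with ties broken by index. The top-$k$ regret is
$$\mathrm{Reg}_k(f,q)=S_k(q)-\sum_{i\in T_k(f)}q_i .$$
If $q(x)$ is the clean label distribution at $x$, the excess top-$k$ error of a predictor $f(\cdot)$ is $\mathrm E\,\mathrm{Reg}_k(f(x),q(x))$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

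### 3.1. Two Rank-Regularized Losses

**An LDR loss.** For $\beta\ge0$, let
$$\omega(s)=s+\beta\sqrt s,\qquad \phi(t)=z\log z+\tfrac{4\beta}{3}z^{3/2}\quad\text{with } z=t+1/K,$$
so that $\phi''(t)=\omega(1/z)$. Define
$$R_\beta(p)=\sum_{i=1}^K\phi(p_i)+\sum_{j=1}^{K-1}\frac{S_j(p)}{\omega(j)},\qquad
\psi_\beta(f,y)=\max_{p\in\Delta_K}\ \sum_ip_i(f_i-f_y)-R_\beta(p).\tag{1}$$
This is the LDR loss on $\mathbb R^K$ with zero margin and regularizer $R_\beta$. It is convex, and it is smooth because $R_\beta$ is strongly convex. We call the two sums in $R_\beta$ the *entropy part* and the *rank part*.

**A symmetric loss.** The LDR-KL loss at infinite temperature is linear in $f$. We keep this loss and change its domain. Let $\bar j=\min\{j,K-j\}$ and
$$\mathcal P_j=\Big\{f\in[0,1]^K:\sum_if_i=j\Big\},\qquad \mathcal B_\kappa=\{f:\|f\|_\infty\le2,\ \|f\|_2^2\le\kappa\}.$$
For real $n\ge1$, define
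$$\psi^{\rm sym}_n(f,y)=\frac1K\sum_if_i-f_y\qquad\text{on}\qquad \mathcal C_n=\sum_{j=1}^{K-1}\frac{\mathcal P_j}{\max\{n,\bar j\}}+\sum_\kappa\mathcal B_\kappa.\tag{2}$$
The sums of sets are Minkowski sums, and $\kappa$ runs over those of $n,2n,4n,\dots$ that are at most $K/2$.

### 3.2. Consistency

All proofs are in the appendix.

**Theorem 1.** *Let $q\in\Delta_K$, $k\in[K]$ and $r=\mathrm{Reg}_k(f,q)$.*

*(a) For all $\beta\ge0$ and $f\in\mathbb R^K$, we have $\mathrm{Reg}_{\psi_\beta}(f,q)\ge r^{3/2}/4$.*

*(b) For all $n\ge1$ and $f\in\mathcal C_n$, we have $\mathrm{Reg}_{\psi_n^{\rm sym}}(f,q)\ge\min\{r/(2n),\,r^{3/2}/4\}$. Moreover, any two entries of $f$ differ by at most $V_n=10\log(1+K/n)$.*

*The bounds hold under any tie-breaking rule. By Jensen's inequality, both losses are All-$k$ consistent.*

**Remark.** The two parts of $R_\beta$ detect different mistakes. Take $\beta=0$, and suppose that mass $\delta$ is misplaced among $b$ labels near rank $m$. The entropy part charges at least about $m\delta^2/b$, and the rank part at least about $\delta b/m$. Either charge can be as small as $\delta^2$, but their product is $\delta^3$.

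Regret bounds can be improved by rescaling the loss, so we fix its range in order to compare them.

**Definition 1.** A pair $(f,q)\in\mathcal C\times\Delta_K^\circ$ is *$\epsilon$-bad* if $\mathrm{Reg}_k(f,q)\ge\epsilon$ for some $k$. Let $\zeta_\psi(\epsilon)$ be the infimum of $\mathrm{Reg}_\psi(f,q)$ over $\epsilon$-bad pairs. Such pairs exist when $\epsilon<1$, so $\zeta_\psi(\epsilon)$ is then finite.

**Theorem 2.** *For $0<\epsilon\le1/32$, the supremum over all losses with values in $[0,1]$ satisfies*
$$\sup_\psi\zeta_\psi(\epsilon)\asymp\frac{\epsilon^{3/2}}{\log(1+K\sqrt\epsilon)}.$$
*This order is attained by a non-negative, symmetric, All-$k$ consistent loss.*

**Remark.** The constraint $f\in\mathcal C_n$ is not essential. Euclidean projection onto a permutation-invariant convex set preserves the weak order of coordinates. Composing (2) with this projection therefore gives a Lipschitz symmetric loss on all of $\mathbb R^K$ with the same regret bound.

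The impossibility half of Theorem 2 rests on a combinatorial fact. For $q,q'\in\Delta_K$, write $q\succeq q'$ if $S_j(q)\ge S_j(q')$ for all $j$. Call $q\to q'$ an *$\epsilon$-step* if $q'=(q+\pi q)/2$ for some permutation $\pi$ and $S_k(q)-S_k(q')\ge\epsilon$ for some $k$. Let $U_t$ be the uniform distribution on the first $t$ labels.

**Lemma 1.** *Let $t$ be an integer with $1\le t\le K/8$, and let $0<\epsilon\le1/16$. There is a chain $U_t=q^0\succeq q^1\succeq\dots\succeq u$ in which the number of $\epsilon$-steps is at least*
$$2^{-13}\,\epsilon^{-3/2}\log\frac{1+K\sqrt\epsilon}{1+t\sqrt\epsilon}.$$

### 3.3. Robustness

The observed label $\tilde y$ may depend on $x$ and $y$ in any way, subject to $\Pr(\tilde y\ne y\mid x,y)\le\eta(x)$. The conditional laws of $\tilde y$ that can arise are exactly
$$\tilde q(x)=(1-\eta(x))\,q(x)+\eta(x)\,\nu(x),\qquad \nu(x)\in\Delta_K .$$
A class $\mathcal F$ of predictors is *well specified* if it contains some $f^*$ with $f^*(x)$ optimal for $q(x)$ at every $x$. For example, a probability model that contains the true $q(\cdot)$ gives such a class once each predicted distribution is mapped to a score optimal for it.

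**Definition 2.** Let $\mathcal E_\psi(\eta)$ be the supremum of the clean excess top-$k$ error of $\hat f$, taken over

- all $k$, and all clean distributions with $q(x)\in\Delta_K^\circ$;
- all noise with $\eta(x)\le\eta$ for every $x$;
- all well-specified classes $\mathcal F$, and all minimizers $\hat f\in\mathcal F$ of the noisy risk $\mathrm E\,\psi(f(x),\tilde y)$.

Let $\bar{\mathcal E}_\psi(\eta)$ be the same supremum under the weaker constraint $\mathrm E\,\eta(x)\le\eta$.

Thus $\mathcal E_\psi\le\bar{\mathcal E}_\psi$, and neither changes when $\psi$ is rescaled. From now on $0<\eta\le1/4$, and
$$\rho(\eta,N)=\min\Big\{1,\ \big(\eta\log(1+\sqrt{\eta N})\big)^{2/3}\Big\}.$$

**Theorem 3.** *Every loss $\psi$ satisfies $\mathcal E_\psi(\eta)\gtrsim\rho(\eta,K)$. The LDR loss (1) with $\beta=\eta^{-1/2}$ satisfies $\mathcal E_{\psi_\beta}(\eta)\le17\rho(\eta,K)$.*

**Remark.** The rate is of order $\eta K^{1/3}$ for $\eta\le1/K$, and of order $\min\{1,(\eta\log K)^{2/3}\}$ for $\eta\ge K^{-1/2}$. The lower bound assumes no convexity, continuity or boundedness, and the loss may depend on $\eta$.

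**Remark.** The obstruction lies in minimizing a single average loss. Suppose $\mathcal F$ contains a predictor that is Bayes optimal for every $k$. Choose the predictor that minimizes the maximum over $k$ of its noisy top-$k$ error minus the best such error in $\mathcal F$. Noise moves each error by at most $\eta$, so this rule has excess error at most $4\eta$.

### 3.4. Symmetry and Adaptivity

Zhu et al. (2023) also ask for losses that adapt to the noise level of each instance. The quantity $\bar{\mathcal E}_\psi$ measures one form of adaptivity, since it lets some instances be very noisy and others clean.

**Theorem 4.**

*(a) Every symmetric loss satisfies $\mathcal E_\psi(\eta)\gtrsim\rho(\eta,K^3)$.*

*(b) Every loss satisfies $\bar{\mathcal E}_\psi(\eta)\gtrsim\rho(\eta,K^3)$.*

*(c) For a suitable $n$, the symmetric loss (2) satisfies $\bar{\mathcal E}_{\psi_n^{\rm sym}}(\eta)\le59\rho(\eta,K^3)$. With $n=1$ it satisfies $\bar{\mathcal E}_{\psi_1^{\rm sym}}(\eta)\le19(\eta\log(1+K))^{2/3}$ for all $\eta$ at once.*

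**Remark.** For $\eta\le K^{-3}$, the best symmetric loss has $\mathcal E_\psi(\eta)\asymp\eta K$, while $\psi_\beta$ achieves $\eta K^{1/3}$. So symmetry does carry a price for All-$k$ classification. On the other hand, $\psi^{\rm sym}_1$ has no tuning parameter. Up to constants, it is optimal among all losses for $\bar{\mathcal E}$ when $\eta\ge K^{-2}$, and for $\mathcal E$ when $\eta\ge K^{-1/2}$.

## 4. Conclusions

We determined, up to constants, the price of serving every list size with one loss under label noise, with and without symmetry. In both cases an optimal loss combines a rank penalty with a curved penalty. The results concern population risk over worst-case model classes. We have not optimized the constants or tested the losses empirically. We leave open the optimal rate for particular classes such as linear models, and whether one loss can attain $\rho(\eta,K)$ for all $\eta$ at once.

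## A. Proof for Theorem 1

Assume $r>0$, and let $T$ be the chosen top-$k$ set of $f$. We pool the entries of $q$ that disagree with $T$, as in isotonic regression. By continuity there is $\tau\in[0,1]$ with
$$\sum_{i\notin T}(q_i-\tau)_+=\sum_{i\in T}(\tau-q_i)_+=:\delta .$$
Let $A=\{i\notin T:q_i>\tau\}$ and $B=\{i\in T:q_i<\tau\}$, with sizes $a$ and $b$. Obtain $q'\in\Delta_K$ from $q$ by replacing the entries on $W=A\cup B$ with their mean, which is $\tau$.

**Lemma 2.**

*(i) $\delta\ge r/2$, and so $a,b\ge1$. Also $\langle q'-q,f\rangle\ge0$.*

*(ii) At least $k+a$ entries of $q'$ are $\ge\tau$, and at least $K-k+b$ are $\le\tau$.*

*(iii) The numbers $D_j=S_j(q)-S_j(q')$ are non-negative, and $\sum_{k-b<j<k+a}D_j\ge\delta(a+b)/2$.*

*Proof.* (i) If $T^*$ is a top-$k$ set of $q$, then
$$r=\sum_{i\in T^*\setminus T}(q_i-\tau)+\sum_{i\in T\setminus T^*}(\tau-q_i)\le2\delta.$$
Passing from $q$ to $q'$ moves mass from outside $T$ into $T$, where $f$ is at least as large.

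(ii) We have $q'\ge\tau$ on $T\cup A$ and $q'\le\tau$ on $T^c\cup B$.

(iii) The vector $q'$ is an average of permutations of $q$, so $D_j\ge0$. For $0\le s\le a+b$, let $d(s)$ be the sum of the $s$ largest values of $q_i-\tau$ on $W$. With $j=k-b+s$,
$$S_j(q')=\sum_{i\in T\setminus B}q_i+s\tau,\qquad S_j(q)\ge\sum_{i\in T\setminus B}q_i+s\tau+d(s).$$
The sequence $d$ is concave, with $d(0)=d(a+b)=0$ and $d(a)=\delta$. Its sum is therefore at least $\delta(a+b)/2$. ∎

**Part (a).** Write $R=R_\beta$ and $R^*(f)=\max_{p\in\Delta_K}\langle p,f\rangle-R(p)$. Then $L_{\psi_\beta}(f,q)=R^*(f)-\langle q,f\rangle$, and $H=-R$ by convex duality. By Lemma 2(i),
$$\mathrm{Reg}_{\psi_\beta}(f,q)\ge\langle q'-q,f\rangle+R(q)-R(q')\ge R(q)-R(q').$$

Let $m=k+a\le K$. Lemma 2(ii) gives $\tau\le1/m$, so $\phi''\ge\omega(m/2)\ge\omega(m)/2$ on $[0,\tau]$. Since $\sum_W(q_i-\tau)=0$, the entropy part of $R(q)-R(q')$ equals
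$$\sum_{i\in W}\big[\phi(q_i)-\phi(\tau)-\phi'(\tau)(q_i-\tau)\big]\ge\frac{\omega(m)}4\sum_{i\in B}(\tau-q_i)^2\ge\frac{\omega(m)\delta^2}{4b}.$$
By Lemma 2(iii), the rank part is at least $\delta b/(2\omega(m))$. By the AM–GM inequality, their sum is at least $\delta^{3/2}/\sqrt2\ge r^{3/2}/4$.

**Part (b).** Let $h$ be the support function of $\mathcal C_n$, and put $v=q-u$ and $v'=q'-u$. By Lemma 2(i),
$$\mathrm{Reg}_{\psi^{\rm sym}_n}(f,q)=h(v)-\langle v,f\rangle\ge h(v)-h(v').$$
The function $h$ is the sum of the support functions of the summands in (2). Each is convex and permutation invariant, so each contributes a non-negative amount to $h(v)-h(v')$.

Let $w=a+b\ge2$ and $m=\max\{\bar j:k-b<j<k+a\}$. The support function of $\mathcal P_j$ is $S_j$. By Lemma 2(iii), the polytopes contribute at least $\delta w/(2\max\{n,m\})$. If $m\le n$, this is at least $r/(2n)$ and we are done.

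Otherwise some $\kappa$ in (2) satisfies $\kappa\le m<2\kappa$, and the polytopes contribute at least $\delta w/(4\kappa)$. Let $h_\kappa$ be the support function of $\mathcal B_\kappa$, and take $z\in\mathcal B_\kappa$ with $\langle v',z\rangle=h_\kappa(v')$. By sorting $z$ and averaging it over ties of $v'$, we may assume that $z_i$ is a non-decreasing function of $v'_i$. Then $z$ takes a single value $c$ on $W$. Both counts in Lemma 2(ii) are at least $m\ge\kappa$, so $\kappa c^2\le\|z\|_2^2\le\kappa$. Hence $|c|\le1$.

Put $\xi=\mathbf 1_A-\frac aw\mathbf 1_W$ and $\theta=\sqrt{\delta/2}\le1$. Then
$$\|z+\theta\xi\|_\infty\le2,\quad \langle z,\xi\rangle=0,\quad \|\xi\|_2^2\le w/4,\quad \langle v,z+\theta\xi\rangle=h_\kappa(v')+\theta\delta .$$
It follows that $(z+\theta\xi)/(1+\theta^2w/(8\kappa))\in\mathcal B_\kappa$. Using $h_\kappa(v)\le2\|v\|_1\le4$, we obtain
$$h_\kappa(v)-h_\kappa(v')\ge\theta\delta-\frac{\theta^2w}{2\kappa}=\frac{\delta^{3/2}}{\sqrt2}-\frac{\delta w}{4\kappa}.$$
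Adding the contribution of the polytopes gives at least $\delta^{3/2}/\sqrt2\ge r^{3/2}/4$.

Finally, two entries of $f$ differ by at most $\sum_j1/\max\{n,\bar j\}$ plus four times the number of values of $\kappa$. This is at most $2+2\log(K/2n)+4\log_2(K/n)$ if $n\le K/2$, and at most $K/n$ otherwise. Both bounds are at most $V_n$. ∎

## B. Proof for Lemma 1

We first construct a chain from $U_t$ to $U_{8t}$. Let
$$\ell=\lceil4t\sqrt\epsilon\,\rceil\le t,\qquad m=\lfloor t/\ell\rfloor,\qquad k_i=t+(2i-1)\ell\quad(1\le i\le m).$$
The windows $(k_i-\ell,k_i+\ell]$ are disjoint and lie in $[t,3t]$.

Let $G$ be the continuous piecewise linear function with $G(0)=0$ whose slope starts at $1/(4t)$ and drops by $2\epsilon/\ell$ at each $k_i$. The total drop is at most $2\epsilon t/\ell^2\le1/(8t)$, so all slopes lie in $[1/(8t),1/(4t)]$. For $0\le s\le1/4$, put
$$F_s(j)=\min\{j/t,\ s+G(j),\ 1\}.$$
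This function is concave and non-decreasing, with $F_s(0)=0$ and $F_s(8t)=1$. Hence $F_s(j)=S_j(q_s)$ for a non-increasing vector $q_s\in\Delta_K$, and $U_t\succeq q_s\succeq U_{8t}$. On $[t,3t]$ we have $F_s=s+G$.

Suppose $s\ge\epsilon$. In each window, $q_s$ is constant on each half, and the two values differ by $2\epsilon/\ell$. Average the vector with its image under the permutation that swaps the two halves. The result is still non-increasing. Its partial sums fall by exactly $\epsilon$ at $k_i$, fall by at most $\epsilon$ elsewhere in the window, and do not change outside it. So this is an $\epsilon$-step.

After doing this once in each window, all partial sums are still at least those of $q_{s-\epsilon}$. We may therefore move to $q_{s-\epsilon}$ and repeat. Starting at $s=1/4$ gives $\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$ rounds of $m$ steps. Since $m\ge t/(2\ell)$ and $\ell\le\max\{1,8t\sqrt\epsilon\}$, the number of $\epsilon$-steps is at least
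$$2^{-7}\epsilon^{-3/2}\min\{1,t\sqrt\epsilon\}\ \ge\ 2^{-13}\epsilon^{-3/2}\log\frac{1+64t\sqrt\epsilon}{1+t\sqrt\epsilon}.$$

Concatenate these chains for all $t_i=8^it$ with $i\ge0$ and $8t_i\le K$, and finish at $u$. The intervals $[t_i,64t_i]$ cover $[t,K]$, so the logarithms sum to at least the one in the lemma. ∎

## C. Proof for Theorem 2

Let $\bar H(q)$ be the average of $H(\sigma q)$ over all permutations $\sigma$. It is concave and permutation invariant on $\Delta_K^\circ$. We use the classical fact that $q\succeq q'$ if and only if $q'$ is a convex combination of permutations of $q$ (Marshall et al., 2011, Chapter 2). Thus $q\succeq q'$ implies $\bar H(q)\le\bar H(q')$.

**Lemma 3.** *Let $\psi$ be any loss, $0<M\le1/2$, $0<\epsilon\le M/16$, and let $t$ be an integer with $1\le t\le K/8$. Then*
$$H(u)-\bar H\big((1-M)u+MU_t\big)\ \ge\ 2^{-14}\,\zeta_\psi(\epsilon)\Big(\frac M\epsilon\Big)^{3/2}\log\frac{1+K\sqrt{\epsilon/M}}{1+t\sqrt{\epsilon/M}}.$$

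*Proof.* Apply Lemma 1 with $\epsilon/M$, and map the chain by $q\mapsto(1-M)u+Mq$. The image is a chain in $\Delta_K^\circ$, and its $(\epsilon/M)$-steps have become $\epsilon$-steps. Since $\bar H$ never decreases along the chain, it suffices to show that each $\epsilon$-step raises it by at least $\zeta_\psi(\epsilon)/2$.

Let $q'=(q+\pi q)/2$ be such a step, and let $f$ be optimal for $q'$. The mean of $\mathrm{Reg}_k(f,q)$ and $\mathrm{Reg}_k(f,\pi q)$ is at least $S_k(q)-S_k(q')\ge\epsilon$. So one of these two pairs is $\epsilon$-bad, and
$$H(q')-\tfrac12H(q)-\tfrac12H(\pi q)=\tfrac12\mathrm{Reg}_\psi(f,q)+\tfrac12\mathrm{Reg}_\psi(f,\pi q)\ge\tfrac12\zeta_\psi(\epsilon).$$
Every relabelling of an $\epsilon$-step is an $\epsilon$-step. Averaging over relabellings gives $\bar H(q')-\bar H(q)\ge\zeta_\psi(\epsilon)/2$. ∎

Take $M=1/2$ and $t=1$. For $K\ge8$ and $\epsilon\le1/32$, the ratio inside the logarithm is at least $1+K\sqrt\epsilon/2$. Hence
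$$J:=H(u)-\bar H\big(\tfrac12u+\tfrac12e_1\big)\ \gtrsim\ \zeta_\psi(\epsilon)\,\epsilon^{-3/2}\log(1+K\sqrt\epsilon).\tag{3}$$
If $\psi$ takes values in $[0,1]$, then $J\le1$. This proves the upper bound on $\zeta_\psi$ for $K\ge8$.

For $K<8$, take $f$ optimal for $u$ and $q=(1-\epsilon)u+\epsilon e_i$ with $i\notin T_1(f)$. This pair is $\epsilon$-bad, and its regret is at most $\epsilon\le8\epsilon^{3/2}/\log(1+K\sqrt\epsilon)$.

For attainment, let $n=\epsilon^{-1/2}$. By Theorem 1(b), the loss $(\psi_n^{\rm sym}+V_n)/(2V_n)$ takes values in $[0,1]$ and has $\zeta(\epsilon)\ge\epsilon^{3/2}/(8V_n)$. ∎

## D. Proof for Theorem 3

Let $\Lambda=\log(1+\sqrt{\eta K})$. The largest regret that noise can inflict on an optimal score is
$$\Gamma=\sup\big\{\mathrm{Reg}_\psi\big(f,(1-\eta)q+\eta\nu\big):\ q\in\Delta_K^\circ,\ f\text{ optimal for }q,\ \nu\in\Delta_K\big\}.$$

**Upper bound.** Let $\psi=\psi_\beta$, and let $f$ be optimal for $q\in\Delta_K^\circ$. Up to adding a constant vector, $f$ is a subgradient of $R=R_\beta$ at $q$. That is,
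$$f=(\phi'(q_i))_i+\sum_j\frac{g_j}{\omega(j)},\qquad g_j\in\partial S_j(q)\subseteq[0,1]^K .$$
Let $d=\eta(\nu-q)$. Its entries sum to zero, and its positive and negative parts each have mass at most $\eta$. We bound the two parts of $\mathrm{Reg}_\psi(f,q+d)=R(q+d)-R(q)-\langle f,d\rangle$.

Since $\phi''$ is decreasing, the entropy part is at most $\|d\|_1\int_0^\eta\phi''$. With $s=\sqrt{\eta K}$,
$$\int_0^\eta\phi''=\log(1+s^2)+\frac{2s}{1+\sqrt{1+s^2}}\le2\log(1+s)+\frac{2s}{1+s}\le4\Lambda .$$
The rank part is at most $2\eta\sum_j1/\omega(j)\le2\eta\int_0^K\mathrm dx/\omega(x)=4\eta\Lambda$. Thus $\Gamma\le12\eta\Lambda$.

The noisy risk of $\hat f$ is at most that of $f^*$, so $\mathrm E\,\mathrm{Reg}_\psi(\hat f,\tilde q)\le\Gamma$. Also $\mathrm{Reg}_k(f,q)\le\mathrm{Reg}_k(f,\tilde q)+2\eta$ for every $f$. By Theorem 1(a) and Jensen's inequality, the excess error is at most $(48\eta\Lambda)^{2/3}+2\eta$. Since $\Lambda\ge\sqrt\eta/2$, this is at most $17(\eta\Lambda)^{2/3}$. The excess error is also at most 1.

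**Lower bound.** We first turn robustness into a regret bound.

**Lemma 4.** *Every loss satisfies $\mathcal E_\psi(\eta)\ge\eta$. If $2\mathcal E_\psi(\eta)<\epsilon<1$, then $\zeta_\psi(\epsilon)\ge\Gamma>0$.*

*Proof.* Consider a single instance and the class of all predictors. Let $q^i=(1-\eta)u+\eta e_i$ for $i=1,2$. The entrywise maximum $(1-\eta)\max\{q^1,q^2\}$ has mass $1-\eta^2$, so noise can send both $q^1$ and $q^2$ to the same $\tilde q$. A score optimal for $\tilde q$ has top-1 regret $\eta$ under at least one of them. This proves the first claim.

For the second claim, let $(f,q)$ be $\epsilon$-bad. Let $f_1$ be optimal for some $q_1\in\Delta_K^\circ$, and let $\tilde q_1=(1-\eta)q_1+\eta\nu$. Take two instances, each of probability $1/2$. At $x_1$ the clean law is $q_1$ and the noisy law is $\tilde q_1$. At $x_2$ both laws are $q$. Let $\mathcal F=\{f^*,\hat f\}$, where

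- $f^*(x_1)=f_1$, and $f^*(x_2)$ is optimal for $q$;
- $\hat f(x_1)$ is optimal for $\tilde q_1$, and $\hat f(x_2)=f$.

This class is well specified. The predictor $\hat f$ has excess error at least $\epsilon/2>\mathcal E_\psi(\eta)$, so it cannot minimize the noisy risk. Hence
$$\mathrm{Reg}_\psi(f,q)>\mathrm{Reg}_\psi(f_1,\tilde q_1),\tag{4}$$
which gives $\zeta_\psi(\epsilon)\ge\Gamma$.

Suppose $\Gamma=0$. By induction, a score $f$ optimal for $u$ is optimal for $(1-\eta)^mu+(1-(1-\eta)^m)e_i$ for all $m$. For $i\notin T_1(f)$ and large $m$, this is an $\epsilon$-bad pair with zero regret, contradicting (4). ∎

Note that $\rho(\eta,K)\le\min\{1,\eta K^{1/3}\}$. If $K<8$, the first claim of Lemma 4 therefore suffices. Otherwise put
$$\epsilon=3\mathcal E_\psi(\eta),\qquad t=\lfloor\min\{K/8,\,1/(2\eta)\}\rfloor\ge1,\qquad M=1-(1-\eta)^t .$$
Then $\eta t/2\le M\le\eta t\le1/2$. If $\epsilon>M/16$, then $\epsilon\gtrsim\min\{\eta K,1\}\ge\rho(\eta,K)$ and we are done. So assume $\epsilon\le M/16$.

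Define a martingale by $p_0=u$ and $p_{m+1}=(1-\eta)p_m+\eta e_i$, where $i$ is drawn from $p_m$. If $f_m$ is optimal for $p_m$, then
$$\mathrm E[H(p_{m+1})\mid p_m]\ge \mathrm E[L_\psi(f_m,p_{m+1})\mid p_m]-\Gamma=H(p_m)-\Gamma .$$
The law of $p_t$ is permutation invariant, so $\mathrm E\bar H(p_t)=\mathrm EH(p_t)\ge H(u)-t\Gamma$. Moreover, $p_t=(1-M)u+Mp$ with $p$ supported on at most $t$ labels, so $p\succeq U_t$. Therefore
$$H(u)-\bar H\big((1-M)u+MU_t\big)\le t\Gamma\le t\,\zeta_\psi(\epsilon).$$

We compare this with Lemma 3. Since $\epsilon\ge\eta$ and $M\le\eta t$, we have $t\sqrt{\epsilon/M}\ge1$. So the ratio inside the logarithm there is at least $K/(2t)\ge4$. Cancelling $\zeta_\psi(\epsilon)\in(0,\infty)$ gives
$$\epsilon^{3/2}\gtrsim\eta\sqrt{\eta t}\,\log\frac K{2t}.$$
If $\eta K\le4$, then $t\ge K/16$ and $\sqrt{\eta t}\ge\Lambda/4$. If $\eta K>4$, then $\eta t\ge1/4$ and $K/(2t)\ge\eta K\ge1+\sqrt{\eta K}$. In both cases $\epsilon^{3/2}\gtrsim\eta\Lambda$. ∎

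## E. Proof for Theorem 4

In this section $s=\sqrt{\eta K^3}$ and $\Lambda=\log(1+s)$.

**Parts (a) and (b).** If $K<8$, then $\rho(\eta,K^3)\le8\eta$ and Lemma 4 suffices. So let $K\ge8$. Put $\epsilon=3\mathcal E_\psi(\eta)$ in (a) and $\epsilon=3\bar{\mathcal E}_\psi(\eta)$ in (b). We may assume $\epsilon\le1/32$. In both cases Lemma 4 gives $\zeta_\psi(\epsilon)\ge\Gamma>0$. We claim that
$$\zeta_\psi(\epsilon)\ge2\eta J,\tag{5}$$
where $J$ is defined in (3).

Let $f_1$ be optimal for $u$. The average over $i$ of $\mathrm{Reg}_\psi(f_1,\frac12u+\frac12e_i)$ equals $J$. So some $p=\frac12u+\frac12e_i$ has $\mathrm{Reg}_\psi(f_1,p)\ge J$.

In (a), $L_\psi(\cdot,u)$ is constant, and $(1-\eta)u+\eta e_i=(1-2\eta)u+2\eta p$. The regret of $f_1$ at this point is thus $2\eta\,\mathrm{Reg}_\psi(f_1,p)$. So $\Gamma\ge2\eta J$, which proves (5).

In (b), repeat the two-instance construction of Lemma 4 with $q_1=u$ and $\tilde q_1=p$, giving $x_1$ probability $2\eta$. The noise rate is $1/2$ at $x_1$ and zero at $x_2$, so its mean is $\eta$. The instance $x_2$ has probability at least $1/2$. As before, every $\epsilon$-bad pair satisfies $(1-2\eta)\mathrm{Reg}_\psi(f,q)>2\eta J$, which proves (5).

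Combining (3) and (5), and writing $z=K\sqrt\epsilon$, we get
$$\epsilon^{3/2}\gtrsim\eta\log(1+z).$$
Multiply by $K^3$ and use $\log(1+z)\ge z/(1+z)$. This gives $s\le Cz(1+z)$ for an absolute constant $C\ge1$. Hence $1+s\le(1+Cz)(1+z)$, and $\Lambda\le(C+1)\log(1+z)$. We conclude that $\epsilon^{3/2}\gtrsim\eta\Lambda$.

**Part (c).** By Theorem 1(b), the clean and noisy risks of any predictor differ by at most $V_n\,\mathrm E\,\eta(x)\le\eta V_n$. So the mean clean regret of $\hat f$ is at most $2\eta V_n$. The same theorem gives $\mathrm{Reg}_k\le2n\,\mathrm{Reg}_\psi+(4\,\mathrm{Reg}_\psi)^{2/3}$. By Jensen's inequality,
$$\bar{\mathcal E}_{\psi_n^{\rm sym}}(\eta)\le4n\eta V_n+(8\eta V_n)^{2/3}.$$
If $\eta\Lambda\ge1$, the first claim is trivial. Otherwise take $n=(\eta\Lambda)^{-1/3}$. Then $K/n=(s^2\Lambda)^{1/3}\le s$, so $V_n\le10\Lambda$ and the right side is at most $59(\eta\Lambda)^{2/3}$.

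For $n=1$, the minimum in Theorem 1(b) is always $r^{3/2}/4$. The term $4n\eta V_n$ can then be dropped, which gives the second claim. ∎

## F. The Existing Losses in Table 1

Let $K\ge3$ and $\epsilon=3\mathcal E_\psi(\eta)$. If $\epsilon>1/8$ there is nothing to prove. Otherwise, by Lemma 4, every $\epsilon$-bad pair has regret at least $\Gamma$, and $0<\Gamma<\infty$.

**CE.** The regret at $\tilde q$ of a score optimal for $q$ is $\mathrm{KL}(\tilde q\,\|\,q)$. With $\nu=e_1$, this is unbounded as $q_1\to0$. So $\Gamma=\infty$, a contradiction.

**MAE.** Let $q\in\Delta_K^\circ$ put mass $0.5$ on label 1 and mass $0.4$ on a label outside $T_2(e_1)$. Then $(e_1,q)$ is $\epsilon$-bad and has zero regret, a contradiction.

**MSE, and the linear loss on the unit ball.** Their regrets are $\|f-q\|_2^2$ and $\|q-u\|_2-\langle q-u,f\rangle$. Taking the clean law $u$ shows that $\Gamma\ge\eta^2/2$ and $\Gamma\ge\eta/2$, respectively.

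Let $f$ be optimal for $q'=\frac12u+\frac12e_1$, and let $m=\lfloor(K-1)/2\rfloor\ge K/4$. Lower $q'$ by $\epsilon/(2m)$ on each label of $T_{m+1}(f)\setminus\{1\}$, and raise it by the same amount on $m$ labels outside $T_{m+1}(f)$. This gives an $\epsilon$-bad pair $(f,q)$. The perturbation is orthogonal to $q'-u$ and has squared norm $\epsilon^2/(2m)$, and $\|q'-u\|_2\ge1/4$. So both regrets are at most $\epsilon^2/m$. Hence $\epsilon\gtrsim\eta\sqrt K$ and $\epsilon\gtrsim\sqrt{\eta K}$, respectively.

**Weighted averages of top-$k$ errors.** Let the top-$j$ error have weight $\alpha_j\ge0$, with $\sum_{j<K}\alpha_j=1$. Contaminating $u$ with the last-ranked label shows that $\Gamma\ge\eta$.

Let $\ell=\lceil2\epsilon K\rceil\le K/2$. Among $\lfloor K/(2\ell)\rfloor$ disjoint windows $(k-\ell,k+\ell]$ in $[K]$, one has total weight at most $4\ell/K$. For this $k$, let $q=(1-M)u+MU_k$ with $M=\epsilon k/\ell\le1/2$. Let $f$ rank the labels in their natural order, except that the two halves of the window are swapped. Then $\mathrm{Reg}_j(f,q)$ equals $\epsilon$ at $j=k$, is at most $\epsilon$ inside the window, and vanishes outside it. Thus $\eta\le4\epsilon\ell/K\le4\epsilon(2\epsilon+1/K)$, and $\epsilon\gtrsim\min\{\sqrt\eta,\eta K\}$. ∎
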